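# How Many Hardmax Layers Does It Take to Replace One Softmax Layer?

Claude

*Autonomous unpublished manuscript*

## Abstract

One softmax self-attention layer with $O(d)$ parameters can give every token of any finite dataset an id that determines its context. One hardmax layer cannot. We determine how deep a hardmax Transformer must be to do the same. For sequences of length $n$, the answer is exactly $\lceil n/3\rceil$ blocks with three or more heads. With one or two heads it lies between $\lfloor n/2\rfloor$ and $\lfloor n/2\rfloor+2$. The lower bounds hold at every width, for real weights chosen after seeing the data. Constant width suffices at depth $\lceil n/3\rceil$, while any smaller depth needs $\Omega(N)$ parameters for $N$ sequences. We also find the optimal order of the depth for tokens of bounded resolution, and the exact depth needed to select each order statistic.

## 1 Introduction

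Many proofs of memorization and universal approximation for the Transformer (Vaswani et al., 2017) begin by building a *contextual mapping*. This is a map that gives each token an id from which both the token and its surrounding sequence can be recognized. Early constructions made the softmax function imitate the hardmax function, and Kim et al. (2023) used $2n$ attention layers in this way.

Kajitsuka and Sato (2024) showed that one softmax layer suffices, with a size that does not depend on the dataset. They attributed the depth of the earlier constructions to the hardmax viewpoint, and gave as evidence the failure of a single hardmax layer. This leaves open whether the cost of hardmax is one extra layer or a number of layers growing with $n$.

We show that the cost is linear in $n$ and find the constant for every number of heads. Our contributions are the following.

1. With three or more heads, exactly $\lceil n/3\rceil$ hardmax blocks are necessary and sufficient. Every shallower architecture with $P$ parameters fails, for all weights, on some dataset of $2P+2$ sequences.
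2. With one or two heads, the optimal depth is $n/2+O(1)$. Thus the second head saves at most two blocks, the third saves about $n/6$, and further heads save none.
3. For tokens of resolution $D$ and width $W\ge n$, the optimal depth is $\Theta(\min\{n,\,1+\log D/\log W\})$. Selecting the $k$-th smallest token takes exactly $\min\{k,\,n+1-k,\,\lceil n/3\rceil\}$ blocks.

### 1.1 Related Works

**Contextual mappings.** The notion is due to Yun et al. (2020). Kim et al. (2023) extract the tokens one at a time in order of size, and our constructions build on that idea. Other hardmax constructions have a size that grows with the number $N$ of sequences. Alcalde et al. (2026) separate sequences with $2N-1$ blocks. Kajitsuka and Sato (2025) place one averaging layer after a deep feed-forward network, which has $\tilde O(\sqrt N)$ parameters when the resolution is polynomial in $N$. We know of no earlier depth lower bound for hardmax contextual mappings beyond one layer.

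**Limits of piecewise linear aggregation.** Amir et al. (2023) showed that sum pooling of piecewise linear features is not injective, because two points in one linear region can be moved without changing their sum. Reshef and Dym (2025) extended this to one round of Janossy pooling. Our hard inputs nest this obstruction, together with the collinear tokens of Kajitsuka and Sato (2024), over many scales. Khalife and Basu (2023) separated piecewise polynomial from sigmoidal activations in graph networks. In these three works on aggregation, the colliding inputs are chosen after the weights. The restriction method of Hahn (2020) treats deep hard attention without averaging over ties.

**Parameter lower bounds.** The count $2P+2$ is analogous to the shattering bound of Sontag (1997). We obtain it by double sampling (Haussler and Welzl, 1987; Komlós et al., 1992) and by counting sign patterns (Goldberg and Jerrum, 1995; Bartlett et al., 1998).

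## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge4$ is the sequence length and $d\ge1$ is the token dimension. The columns of $X\in\mathbb R^{d\times n}$ are its tokens. We write $\sigma_R$ for the ReLU function and $\sigma_H$ for the column-wise hardmax function, which puts equal weights, summing to one, on the maximal entries. The vectors $e_1,e_2,\dots$ are standard basis vectors.

### 2.2 Transformer block

A hardmax self-attention layer with $h$ heads of size $s$ maps $Z\in\mathbb R^{m\times n}$ to

$$\mathcal F^{(SA)}_H(Z)=Z+\sum_{i=1}^h W_i^{(O)}\big(W_i^{(V)}Z\big)\,\sigma_H\Big[\big(W_i^{(K)}Z\big)^\top\big(W_i^{(Q)}Z\big)\Big].$$

A feed-forward layer maps each column $z$ to

$$\mathcal F^{(FF)}(z)=z+W^{(2)}\sigma_R\big[W^{(1)}z+b^{(1)}\big]+b^{(2)}.$$

A *block* is $\mathcal F^{(FF)}\circ\mathcal F_H^{(SA)}$. A hardmax Transformer consists of a token-wise affine embedding into $\mathbb R^m$, then $L\ge1$ blocks, then a token-wise linear map to $\mathbb R^d$. The column belonging to a token is its *state*.

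An *architecture* fixes $L$, $h$ and all dimensions. We write $q$ for its largest hidden dimension and $P$ for its number of parameters. As in Kajitsuka and Sato (2024, Theorems 1 and 2), there is no layer normalization, masking or positional encoding.

## 3 The Depth of a Hardmax Contextual Mapping

### 3.1 Problem setting

A *dataset* is a finite list $X^{(1)},\dots,X^{(N)}\in\mathbb R^{d\times n}$ in which no sequence repeats a token. Let $\mathcal V^{(i)}$ be the set of tokens of $X^{(i)}$, and let $\mathcal V=\bigcup_i\mathcal V^{(i)}$.

**Definition 1 (Contextual mapping).** A map $T$ is a contextual mapping for a dataset if $T(X^{(i)})_{:,k}\ne T(X^{(j)})_{:,l}$ whenever $\mathcal V^{(i)}\neq\mathcal V^{(j)}$ or $X^{(i)}_{:,k}\ne X^{(j)}_{:,l}$.

Since the dataset is finite, this is the same as being an $(r,\delta)$-contextual mapping in the sense of Kajitsuka and Sato (2024) for some $r,\delta>0$.

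**Definition 2 (Contextual depth).** An architecture *handles* a dataset if some weights make it a contextual mapping for that dataset. We denote by $L_h(n)$ the least depth of an $h$-head architecture that handles every dataset.

The widths may be arbitrary functions of $n$ and $d$, and the weights may depend on the dataset.

Our lower bounds prove a stronger kind of failure. A dataset *defeats* an architecture if, for every choice of weights, two of its sequences with different token sets share a token whose state after the last block is the same in both. No token-wise readout can then separate them.

### 3.2 Background

By Theorem 2 of Kajitsuka and Sato (2024), one softmax head of size one handles every dataset of nonzero tokens. Thus the softmax analogue of $L_h(n)$ equals $1$. For hardmax, earlier work leaves the whole range from $2$ to $2n$ open.

**How many hardmax layers do the work of this one softmax layer, and can width or heads substitute for them?**

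Showing that each fixed network is non-injective would not answer this question. A fixed softmax layer also has colliding inputs, and it succeeds because its weights are chosen after the data. We need one dataset that defeats all weights at once.

### 3.3 Self-attention with three or more heads

**Theorem 1.** *For every $h\ge3$, we have $L_h(n)=\lceil n/3\rceil$. More precisely:*

1. *An architecture with $\lceil n/3\rceil$ blocks, three heads of size one, $m=9$ and $q=O(1)$ handles every dataset.*
2. *Every architecture with $L<n/3$ and $P$ parameters is defeated by a dataset of at most $2P+2$ sequences.*

The full proof is in Appendices A.1 and A.3.

*Proof Overview.* The construction repeatedly extracts three of the remaining tokens: the largest, the smallest, and the one nearest to their mean.

For the lower bound, we build a random pair of sequences $X,X'$. Fix $2\le J\le n-2$ and $K\ge8$, and put $\beta_j=(-1)^j$. Draw $\xi_0,\dots,\xi_J$ independently and uniformly from $[1,2]$. Set $c_0=\xi_0$ and

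$$t_j=c_{j-1}+\beta_jK^{-j}\xi_j,\qquad c_j=c_{j-1}-\frac{\beta_jK^{-j}\xi_j}{n-j}\qquad(1\le j\le J).\tag{1}$$

Fix distinct nonzero integers $u_{J+1},\dots,u_n\in[-n,n]$ with sum zero, and set

$$t_i=c_J+\gamma K^{-J-1}u_i/n\qquad(J<i\le n).\tag{2}$$

The sequence $(t_1e_1,\dots,t_ne_1)$ is $X$ when $\gamma=1$ and $X'$ when $\gamma=2$. In both sequences, $c_j$ is the mean of $t_{j+1},\dots,t_n$, and these tokens form a small cluster.

While a cluster stays in one linear region of the network, hardmax attention sees only its two extremes and its mean. Removing three tokens leaves a much smaller cluster at a location that these three numbers do not predict. The smaller cluster therefore stays in one linear region for another block. This gives the central lemma, which is proved in Appendix B.2.

**Lemma 1 (Collision).** *Suppose that (i) $J=3L-1$, or (ii) $h\le2$ and $J=2L$. There is a number $A\ge8$, depending only on $n$ and the architecture, such that for all weights and all $K\ge8$,*

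$$\Pr\big[\text{the final state of the first token differs between }X\text{ and }X'\big]\le A/K .$$

*In case (i), one can take $A=8nL(hn^2+1)(q+1)$.*

A counting argument then shows that $P$ parameters cannot be tuned to separate $P+1$ independent pairs. ∎

**Remark 1 (One layer).** The case $L=1$ gives the one-layer impossibility theorem of Kajitsuka and Sato (2024) for $n\ge4$. When ties are averaged, the fourth token is needed, because the maximum, minimum and mean determine three scalars.

### 3.4 Self-attention with one or two heads

**Theorem 2.** *We have*

$$\lfloor n/2\rfloor\le L_2(n)\le\lceil n/2\rceil,\qquad \lfloor n/2\rfloor\le L_1(n)\le\lfloor n/2\rfloor+2 .$$

*Every architecture with $h\le2$, $L<\lfloor n/2\rfloor$ and $P$ parameters is defeated by a dataset of at most $2P+2$ sequences.*

The full proof is in Appendices A.1–A.3.

*Proof Overview.* Tokens outside a cluster can use different queries, so together they learn all three of its statistics. With two heads, however, the tokens inside the cluster never learn its current mean. A comparison of two scores involves too few tokens to make up for this.

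One head still achieves the rate of two tokens per block. A member $x$ of a set $C$ gives the score $z$ to each member $z$. It gives the score $x+\sum_{z\in C}(z-x)$ to an outside token that knows the sum of $C$. The winner reveals on which side of the mean of $C\setminus\{\max C\}$ the token $x$ lies. Hence a single head both isolates the maximum and splits the rest. The remaining work is to keep the sum up to date. ∎

## 4 Applications

### 4.1 The price of removing one block

**Corollary 1.** *Let $P(N,L)$ be the least number of parameters of a depth-$L$ architecture that handles all datasets of at most $N$ sequences. For an absolute constant $C$,*

$$N/2-1<P(N,L)\le C(N+n+d)\qquad\text{if }2\le L<n/3,$$

*whereas $P(N,\lceil n/3\rceil)\le C(n+d)$.*

Thus, for $N\ge n+d$, adding blocks beyond the second saves only a constant factor until the depth reaches $\lceil n/3\rceil$. At that depth the dependence on $N$ disappears.

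### 4.2 Tokens of bounded resolution

The *resolution* of a dataset is the largest norm of a token divided by the smallest distance between distinct tokens. It corresponds to the ratio $r_{\max}/\epsilon$ in the usual assumption of tokenwise separatedness.

**Proposition 1.** *Fix $d$. Let $D\ge2$ and $W\ge\max\{n,W_0\}$, where $W_0$ is an absolute constant. The least depth of an architecture with $m,s,h,q\le W$ that handles all datasets of resolution at most $D$ is*

$$\Theta\Big(\min\Big\{n,\ 1+\frac{\log D}{\log W}\Big\}\Big).$$

In particular, at polynomial width, linear depth is already necessary at resolution $2^{O(n\log n)}$.

### 4.3 Selecting an order statistic

Let $d=1$. An architecture *selects rank $k$* if, for every dataset, some weights and some token-wise function of the final state output the $k$-th smallest token of each sequence at every position. This function is unrestricted.

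**Corollary 2.** *For $1\le k\le n$, the least depth of an architecture that selects rank $k$ is $\min\{k,\ n+1-k,\ \lceil n/3\rceil\}$.*

The median therefore requires as many blocks as the entire context.

## 5 Conclusions

As a contextual mapping, one softmax layer is worth exactly $\lceil n/3\rceil$ hardmax blocks, or $n/2+O(1)$ blocks if at most two heads are available. The lower bounds use piecewise linearity and the absence of positional information, so we make no claim about models with layer normalization or positional encodings. We have not optimized the gap between context ids. We also leave open the additive constants in Theorem 2, and whether the width of our single-head construction, which is exponential in $n$, can be made constant.

## References

- A. Alcalde, G. Fantuzzi, E. Zuazua. Exact sequence interpolation with Transformers. *Math. Found. Mach. Learn.* 2, 2026. arXiv:2502.02270.
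- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation* 10, 1998.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.
- M. Hahn. Theoretical limitations of self-attention in neural sequence models. *TACL* 8, 2020.
- D. Haussler, E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
- T. Kajitsuka, I. Sato. Are Transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024. arXiv:2307.14023.
- T. Kajitsuka, I. Sato. On the optimal memorization capacity of Transformers. ICLR, 2025. arXiv:2409.17677.
- S. Khalife, A. Basu. On the power of graph neural networks and the role of the activation function. arXiv:2307.04661, 2023.
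- J. Kim, M. Kim, B. Mozafari. Provable memorization capacity of Transformers. ICLR, 2023.
- J. Komlós, J. Pach, G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7, 1992.
- S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.
- I. Reshef, N. Dym. On the (non) injectivity of piecewise linear Janossy pooling. arXiv:2505.20150, 2025.
- E. Sontag. Shattering all sets of $k$ points in "general position" requires $(k-1)/2$ parameters. *Neural Computation* 9, 1997.
- A. Vaswani et al. Attention is all you need. NeurIPS, 2017.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are Transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

## A Proof of Main Results

In every construction, the embedding first projects each token to a scalar $x$, injectively on $\mathcal V$. We identify tokens with these scalars. Weights are chosen block by block, so each layer acts on a known finite set. We write $\Lambda$ for a sufficiently large number and $\eta$ for a sufficiently small positive one.

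A *case rule* tests a fixed number of affine equations and then applies an affine map selected by the outcomes. By Lemma 2, one feed-forward layer implements a case rule, with a width independent of the dataset.

### A.1 Constructions with three and two heads

The state is $(1,x,f,S,g,y_1,y_2,y_3,\mathrm{id})$. Initially $\mathrm{id}=x$, and $f,S,g$ and the $y_i$ are zero. Every head has query $1$ and value $x$, and head $i$ writes to $y_i$. A token is *flagged* if $f=1$.

In block 1, the keys are $x$, $-x$ and $0$. The heads return the maximum, the minimum and the mean. The feed-forward layer flags the tokens equal to $y_1$ or $y_2$, and sets $S=ny_3-y_1-y_2$.

Before each block $l\ge2$, we maintain the following.

- Exactly $\nu_l=n-3l+4$ tokens are unflagged.
- $S$ is their sum.
- $g=|x-S/\nu_l-\eta|$.

The keys in block $l$ are $x-\Lambda f$, $-x-\Lambda f$ and $-g-\Lambda f$. Among the unflagged tokens, the heads return the largest, the smallest, and one nearest to their mean $\mu$. The shift $\eta$ breaks a possible tie.

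These three tokens are distinct if $\nu_l\ge3$. Indeed, suppose the largest token $p$ were nearest to $\mu$. Every other unflagged token would be at most $\mu-(p-\mu)$. The deviations from $\mu$ would then sum to at most $(2-\nu_l)(p-\mu)<0$, which is impossible. The smallest token is treated symmetrically.

The feed-forward layer flags the three tokens and subtracts them from $S$. In every block, including the first, it also adds $\sum_i\gamma_{l,i}y_i$ to $\mathrm{id}$, resets the $y_i$ to zero, and computes $g$ for the next block if there is one. This takes a case rule with three tests and two more neurons for the absolute value.

For $L=\lceil n/3\rceil$ we have $\nu_L\in\{2,3,4\}$. Hence at most one token is never returned, and the mean from block 1 determines it. The list of all head outputs therefore determines the token set. For generic $\gamma_{l,i}$, distinct pairs $(x,\text{list})$ occurring in the dataset have distinct values of $\mathrm{id}$. The output $\mathrm{id}\cdot e_1$ is then a contextual mapping, which proves Theorem 1(1).

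Without the third head, block $l$ returns the $l$-th largest and the $l$-th smallest token. This gives $L_2(n)\le\lceil n/2\rceil$. ∎

### A.2 Construction with one head

**Encoding.** Each token carries a label $\ell$ and a vector $r$ of registers, one of which holds $x$. The numbers of labels and registers depend only on $n$. The state is $(e_\ell\otimes(1,r),\,0)$.

With a large enough head size, one head realizes any score that, for each pair of labels, is separately affine in the query's registers and in the key's registers. The head writes the average of $e_{\ell'}\otimes(1,r')$ over the maximizers into the second half of the state. Scores not specified below are lower than all specified ones.

Every update below is a case rule, which also clears the second half. Its tests ask for the token's label, whether that label has weight one in the average, and whether the fetched scalar equals $x$.

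**Classes.** Block $t+1$ acts on disjoint classes $C_w$ indexed by words $w\in\{+,-\}^t$. The class $C_\emptyset$ contains all tokens. A label records the class to which a token belongs, or from which it has retired.

Put $p_w=\max C_w$. A member of $C_w$ gives the score $z$ to each member $z$ of $C_w$, and also scores certain *helpers* of $C_w$. We choose $\eta$ below so that no helper ties with $p_w$. A member is updated as follows.

- If it attends to helpers, it moves to $C_{w-}$.
- If it attends to $p_w$ and equals $p_w$, it retires.
- Otherwise it moves to $C_{w+}$ and stores $p_w$.

Call a class *upper* if its word ends in $+$, and *lower* if its word ends in $+-$. Other classes have no helpers, and neither does $C_+$. Statements about classes below concern nonempty ones.

**Upper classes.** Let $w=v+$. A *record* for $C_w$ is a pair

$$(S,\kappa)=\sum_z\omega_z\,(z,1),\qquad\omega_z\ge0,$$

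where $\omega_z=1$ on $C_w\cup\{p_v\}$ and every other token of positive weight lies below $\min C_w$. The record is *exact* if there is no such other token. An average of records is a record.

Each helper of $C_w$ holds a record. A member $x$ gives it the score

$$S-p_v-(\kappa-2)x-\eta\;=\;x-\eta+\sum_{z\ne p_v}\omega_z(z-x).$$

This formula has four consequences.

1. The score is nonincreasing in $x$. Hence $C_{w-}$ is an initial segment of $C_w$.
2. The score is below $p_w$ when $x$ is one of the two largest members. Hence these attend to $p_w$.
3. If some helper has an exact record and $|C_w|\ge3$, the smallest member attends to helpers.
4. Exact records score strictly higher than inexact ones.

A member $y$ that fetches a record $(S,\kappa)$ stores $(S-p_v-y,\ \kappa-2)$. By item 1, this is a record for $C_{w+}$, and $y$ serves as a helper of $C_{w+}$ in the next block. By item 4, the new record is exact if $C_w$ had an exact record and $C_{w-}=\{y\}$.

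**Lower classes.** Let $w=v{+}{-}$. Since $C_+$ has no helpers, $v\neq\emptyset$. While $C_{v+}$ is being processed, the retired token $p_v$ gives the score $-z$ to each $z\in C_{v+}$. It thereby learns $\min C_{v+}$, which equals $\min C_w$ by item 1.

In the next block, $p_v$ is the only helper of $C_w$, with score $\Lambda(\min C_w+\eta-x)$. Consequently $C_{w-}=\{\min C_w\}$. In particular, every class other than $C_\emptyset$ that is neither upper nor lower has at most one member.

**Refreshing the records.** The token $p_\emptyset$ retires in block 1 and attends uniformly to all tokens from then on. While $C_w$ is being processed, $p_\emptyset$ obtains $\sum_{z\in C_w}(z,1)$ by multiplying the appropriate coordinates of the average by $n$. If $C_w$ is lower, it also reads $\min C_w$ from that class's helper and subtracts $(\min C_w,1)$.

The result is a record for $C_{w+}$, and $p_\emptyset$ serves as a helper of $C_{w+}$ in the next block. This record is exact if $C_w$ is lower or $C_{w-}$ is empty.

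**Progress.** Put $\phi(C_w)=|C_w|+1$ if $C_w$ is upper and none of its helpers has an exact record. Otherwise put $\phi(C_w)=|C_w|$.

Let $w\ne\emptyset$ and $k=|C_w|\ge3$. We claim that both children have $\phi\le\phi(C_w)-2$. For $C_{w-}$ this holds because $|C_{w-}|\le k-2$. For $C_{w+}$, which has $k-1-|C_{w-}|$ members, the cases are as follows.

| Class $C_w$ | $\phi(C_w)$ | Size of $C_{w-}$ | Exact record for $C_{w+}$ | Bound on $\phi(C_{w+})$ |
|---|---|---|---|---|
| lower | $k$ | $1$ | yes | $k-2$ |
| upper, exact record | $k$ | $1$ | yes | $k-2$ |
| upper, exact record | $k$ | $\ge2$ | not needed | $k-2$ |
| upper, no exact record | $k+1$ | $0$ | yes | $k-1$ |
| upper, no exact record | $k+1$ | $\ge1$ | not needed | $k-1$ |

A class with at most two members has children with at most one. Also, $\phi(C_+)=n$. Hence a class with at least two members and a word of length $t\ge1$ satisfies $2\le n-2(t-1)$, that is, $t\le n/2$.

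After $\lfloor n/2\rfloor+1$ blocks, all tokens of a sequence therefore have different labels. One more block with uniform attention places every scalar in its own coordinate. Each state now determines both its token and the token set, so a generic linear output map is a contextual mapping. Thus $L_1(n)\le\lfloor n/2\rfloor+2$. ∎

### A.3 Lower bounds in Theorems 1 and 2

Take $J=3L-1$ for Theorem 1 and $J=2L$ for Theorem 2. In both cases $2\le J\le n-2$. Let $R\ge3$ be an integer and put $K=AR$.

Say that weights *separate* a pair $(X,X')$ if the final states of the first token differ. By Lemma 1, fixed weights separate a random pair with probability at most $1/R$. The two sequences share their first token and have different token sets. It thus suffices to find $M$ pairs that no weights separate simultaneously. All events below are semialgebraic, and hence measurable.

**Double sampling.** On a list of $T$ pairs, the *trace* of a choice of weights is the set of indices of the pairs it separates. Let $\Pi(T)$ be the largest possible number of traces.

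Draw $MR$ independent pairs, and let $E$ be the event that some weights separate the first $M$. Given the first $M$ pairs in $E$, fix such weights. By Markov's inequality, with probability at least $1/2$ they separate at most $2M$ of the remaining pairs. In that case some trace of size at most $3M$ contains $\{1,\dots,M\}$.

A fixed set of size at most $3M$ contains a uniformly random $M$-subset of the indices with probability at most $(3/R)^M$. Exchangeability of the pairs therefore gives

$$\Pr[E]\le2\,\Pi(MR)\,(3/R)^M.\tag{3}$$

**Counting traces.** Fix a pair, and prescribe all sets of maximizers and all ReLU activation patterns. Every state is then a polynomial of degree at most $4L+1$ in the weights. The score differences, the preactivations, and the squared distance between the two final states of the first token have degree at most $\Delta=8L+2$.

List these polynomials for all possible prescriptions. Their signs determine, layer by layer, which prescription occurs and whether the pair is separated. Their number depends only on $n$ and the architecture. Lemma 3 gives

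$$\Pi(T)\le(B_0T)^P,$$

where $B_0$ is independent of $T$ and $K$.

For $M=P+1$, the right side of (3) tends to zero as $R\to\infty$. Some $P+1$ pairs therefore defeat the architecture. This completes the proofs of Theorems 1 and 2. ∎

### A.4 Proof of Corollary 1

Theorem 1 gives everything except the upper bound for $2\le L<n/3$. For that bound we follow an idea of Kajitsuka and Sato (2025).

There is a set $\mathcal U$ of at most $N-1$ tokens whose intersections with the distinct sets $\mathcal V^{(i)}$ are distinct. Indeed, while two intersections coincide, adding one suitable token increases the number of distinct intersections.

Turn off attention in block 1, and let its feed-forward layer compute

$$\varphi(x)=\sum_{u\in\mathcal U}\gamma_u\mathbf 1[x=u].$$

By Lemma 2, this takes $O(N)$ neurons, and $m=O(1)$. Block 2 averages $\varphi$ over the sequence. For generic $\gamma_u$, the sum of $x$ and this average is a context id. The remaining blocks are identities of constant size. ∎

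### A.5 Proof of Proposition 1

**Lower bound.** Suppose $L<n/3$. We repeat Appendix A.3 with a sharper count of traces.

Consider in order the $L$ attention layers, the $L$ feed-forward layers and the final comparison, as they occur in the computation. Once the outcomes of the earlier stages are fixed, each stage is determined by the signs of at most $2T(hn^3+qn)$ polynomials of degree at most $\Delta$. Applying Lemma 3 at each stage gives

$$\Pi(T)\le(BT)^{(2L+1)P},\qquad B=16e\Delta(hn^3+qn).$$

Take $M=2(2L+1)P$ and $R=\lceil36BM\rceil$. Then (3) gives

$$\Pr[E]\le2(9BM/R)^{M/2}\le1/32.$$

Put $\epsilon=K^{-3L}/(8n^2M^2)$. By (2) and (4) below, distinct tokens within a pair are more than $\epsilon$ apart, and all norms are below $3$. The difference of two tokens from different pairs has density at most one, because $\xi_0$ translates a whole pair. Hence the probability that some two such tokens are within $\epsilon$ is at most $4n^2M^2\epsilon\le1/2$.

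A defeating dataset of resolution at most $3/\epsilon$ therefore exists. Since $n\le W$, we have $P=O_d(W^4)$. By the value of $A$ in Lemma 1(i), both $M$ and $K$ are at most $W^{O_d(1)}$. Thus $3/\epsilon\le W^{C_dL}$.

An architecture that handles resolution $D$ must consequently have $L\ge n/3$ or $L>\log D/(C_d\log W)$. Together with $L\ge1$, this proves the lower bound.

**Upper bound.** Theorem 1 gives depth $\lceil n/3\rceil$ once $W\ge W_0$. For the other term we use digit extraction, as in Bartlett et al. (1998).

A volume argument gives $|\mathcal V|\le(3D)^d$. By Park et al. (2021, Lemma 13), some unit vector $v$ satisfies

$$|v^\top(z-z')|\ge|\mathcal V|^{-2}\sqrt{8/(\pi d)}\,\|z-z'\|\qquad(z,z'\in\mathcal V).$$

Put $b=\lfloor W/4\rfloor$. An affine map therefore sends the tokens to scalars in $[0,b^k)$ with distinct integer parts, where $k=O_d(1+\log D/\log W)$.

Start with a register $p=1$. For $i=k-1,\dots,0$, perform the simultaneous updates

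$$x\leftarrow x-b^i\sum_{a=1}^{b-1}\mathbf 1[x\ge ab^i],\qquad p\leftarrow p+\sum_{a=1}^{b-1}\mathbf 1[x\ge ab^i]\big(2^{ab^i}-2^{(a-1)b^i}\big)p .$$

By Lemma 2, each step takes one block with at most $4b$ neurons. At the end, $p=2^{\lfloor x\rfloor}$ for the original scalar $x$.

One uniform attention layer returns the mean of $p$, which determines the token set by uniqueness of binary expansions. A generic combination of $p$ and this mean is a context id. ∎

### A.6 Proof of Corollary 2

A contextual mapping selects every rank. The two-head construction of Appendix A.1 returns ranks $l$ and $n+1-l$ in block $l$. These facts give the upper bound.

For the lower bound, suppose $L<n/3$ and $L+1\le k\le n-L$. The proof of Lemma 1(i) uses only the relations $\beta_{3l+1}=-\beta_{3l+2}$, so the signs $\beta_3,\beta_6,\dots,\beta_{3L-3}$ are free. The number $\nu$ of negative signs can therefore be any integer in $[L,2L-1]$.

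By (4), the tokens in (2) occupy the ranks $\nu+1,\dots,\nu+n-3L+1$. Choose $\nu$ so that this range contains $k$. Since every $u_i$ is nonzero, $X$ and $X'$ have different $k$-th smallest tokens. The dataset from Appendix A.3 then rules out all weights and all readouts. ∎

## B Technical Lemmas

### B.1 Feed-forward layers and sign patterns

**Lemma 2.** *Let $\mathcal Z\subset\mathbb R^m$ be finite, and let $\alpha,f$ be affine real-valued functions. On $\mathcal Z$, the function $\mathbf 1[\alpha\ge0]f$ is a linear combination of two ReLU neurons, and $\mathbf 1[\alpha=0]f$ is a linear combination of four. A case rule with $r$ tests agrees on $\mathcal Z$ with a feed-forward layer of hidden dimension $4m2^r$.*

*Proof.* For small $\eta$ and large $\Lambda$, the following identities hold on $\mathcal Z$:

$$\mathbf 1[\alpha\ge0]f=\sigma_R[\Lambda(\alpha+\eta)+f]-\sigma_R[\Lambda(\alpha+\eta)],$$

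$$\mathbf 1[\alpha=0]=\mathbf 1[\alpha\ge0]-\mathbf 1[\alpha-\eta\ge0].$$

A case rule minus the identity expands into $2^r$ terms. Each is an affine map times the indicator of a conjunction of tests. On $\mathcal Z$, a conjunction of equations is equivalent to one generic linear combination of them. Apply the identities to each term and each coordinate. ∎

The next lemma is a weak form of the bound of Warren (1968), as extended to zero signs by Goldberg and Jerrum (1995).

**Lemma 3.** *Any $u\ge1$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables realize at most $(8e\Delta u)^P$ sign vectors in $\{-,0,+\}^u$.*

### B.2 Proof of Lemma 1

For $0\le j\le J$, let $I_j$ be the closed interval with center $c_j$ and radius $4K^{-j-1}$. Summing the increments in (1) and (2) gives, in both sequences and for all $i>j$,

$$t_i\in I_j,\qquad\text{and, if }j\ge1,\qquad\beta_j(t_j-t_i)\ge K^{-j}-4K^{-j-1}\ge K^{-j}/2.\tag{4}$$

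In particular, if $j+2\le J$ and $\beta_{j+1}=-\beta_{j+2}$, then $t_{j+1}$ and $t_{j+2}$ are the two extremes of $t_{j+1},\dots,t_n$.

Call the input of a block *$j$-aligned by* $(z_1,\dots,z_j,a,b)$ if, in both sequences, token $i$ has state $z_i$ for $i\le j$ and state $a+bt_i$ for $i>j$. The input of block 1 is $0$-aligned, with constant $a$ and $b$.

**Lemma 4.** *Suppose the input of a block is $j$-aligned, $j+2\le J$, and $\beta_{j+1}=-\beta_{j+2}$. For every query state and every head, the set of maximizers is determined by the signs of the differences between the scores of tokens $1,\dots,j+2$. It meets $\{j+1,\dots,n\}$ in $\emptyset$, $\{j+1\}$, $\{j+2\}$ or the whole set.*

*Consequently the block acts on states by a map $\Phi$ that is the same for $X$ and $X'$. This map depends only on the weights, the aligning tuple, and $t_{j+1},t_{j+2},c_j$.*

*Proof.* The score of a token $i>j$ is an affine function of $t_i$. Either this function is constant, or exactly one of the two extremes maximizes it. When it is constant, these tokens contribute only through their number and the sum of their states, which is $(n-j)(a+bc_j)$. ∎

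**Case (i).** We show by induction on $l\le L-1$ that the input of block $l+1$ is $3l$-aligned on an event of probability at least $1-lA/(LK)$. Both the event and the aligning tuple will be determined by $\xi_0,\dots,\xi_{3l}$.

Assume this for some $l<L-1$. Put $j=3l$ and condition on $\xi_0,\dots,\xi_{j+2}$. By Lemma 4, this determines the function $g(x)=\Phi(a+bx)$.

Each score difference is affine in $x$. Hence at most $hn^2$ points cut the line into open intervals on which all sets of maximizers are constant. On each interval the attention layer outputs $a+bx$ plus a constant, and the feed-forward layer adds at most $q$ cut points. So $g$ is affine on each interval complementary to a set of at most $(hn^2+1)(q+1)$ points.

Conditionally, $c_{j+3}$ is uniform on an interval of length at least $K^{-j-3}/n$. The interval $I_{j+3}$ has length $8K^{-j-4}$, so it contains a given point with probability at most $8n/K$. Except with probability $A/(LK)$, the function $g$ is therefore affine on $I_{j+3}$. By (4), the output is then $(j+3)$-aligned, which completes the induction.

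For the last block, $j+2=3L-1=J$. By Lemma 4, the first token has the same final state in both sequences.

**Case (ii).** Here constants in $O(\cdot)$ depend only on $n$ and the architecture.

Let $\mathcal A_j$ be the space of affine functions of $\xi_0,\dots,\xi_j$. By (1), these are also the affine functions of the coordinates $t_1,\dots,t_j,c_j$. For $0\le i\le j$, let $\mathcal A_{j,i}\subset\mathcal A_j$ consist of the functions invariant under the motion

$$c_j\mapsto c_j+\tau,\qquad t_i\mapsto t_i-(n-j)\tau,$$

with the other $t_k$, $k\le j$, fixed. For $i=0$, only $c_j$ moves. This motion translates the cluster and, if $i\ge1$, compensates with token $i$. We use three facts.

- **(a)** If $\{p,p'\}=\{j+1,j+2\}$, then $\mathcal A_{j+2,p}$ contains $\mathcal A_j$ and $t_{p'}$.
- **(b)** If $i\le j$, then $\mathcal A_{j+2,i}$ contains $\mathcal A_{j,i}$, $t_{j+1}$ and $t_{j+2}$.
- **(c)** Let $j\ge1$. Suppose the coefficients of an affine function of $x$ are polynomials in elements of $\mathcal A_{j,i}$. The probability that it has a root in $I_j$ without vanishing identically is at most $8n^2/K$.

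Facts (a) and (b) follow from

$$(n-j)c_j=t_{j+1}+t_{j+2}+(n-j-2)c_{j+2}.$$

For (c), the motion fixes the root and moves $I_j$ at unit speed. Each line of the motion therefore meets the event in a set of $\tau$ of measure at most $8K^{-j-1}$. Let $\zeta$ be the velocity in the coordinates $\xi_0,\dots,\xi_j$. Each $c_k$ has speed at most $1$ and each $t_k$ has speed at most $n-1$, so (1) gives $\|\zeta\|_1\le n^2K^j$. The projection of a unit cube along $\zeta$ has volume $\|\zeta\|_1/\|\zeta\|_2$. By Fubini's theorem, the probability is at most $8K^{-j-1}\|\zeta\|_1\le8n^2/K$.

*Induction hypothesis.* For $j=2l$ with $l\le L-1$, there is a nonrandom list of $O(1)$ tuples $(z_1,\dots,z_j,a,b)$ with two properties.

- In each tuple, $z_k\in\mathcal A_j^m$, the vector $b$ is constant, and $a\in\mathcal A_{j,i}^m$ for some $i$.
- With probability $1-O(1/K)$, some tuple in the list aligns the input of block $l+1$.

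This holds for $l=0$. For the induction step we treat one tuple, and then take a union bound over the list.

*The maximizers.* Put $z_k=a+bt_k$ for $k=j+1,j+2$. In a given head, the query state $a+bx$ gives token $k\le j+2$ the score

$$S_k(x)=(W^{(K)}z_k)^\top W^{(Q)}(a+bx).$$

We have

$$S_{j+1}-S_{j+2}=(t_{j+1}-t_{j+2})\lambda,\qquad\lambda(x)=(W^{(K)}b)^\top W^{(Q)}(a+bx).$$

The coefficients of $\lambda$, and of every other difference $S_k-S_{k'}$, involve only $\mathcal A_j$ and at most one of $t_{j+1},t_{j+2}$. By (a) and (c), with probability $1-O(1/K)$ each of these functions either vanishes identically or has no root in $I_{j+2}$. All tokens with index above $j+2$ then have the same set of maximizers.

On this event, suppose that the set contains some $k\le j$ and exactly one $p\in\{j+1,j+2\}$. Then $S_p\equiv S_k$ and $\lambda\not\equiv0$. Given $\xi_0,\dots,\xi_j$, this holds for at most one value of $t_p$, so it has probability zero. Hence each head selects exactly $\{j+1\}$, or exactly $\{j+2\}$, or has an output in $\mathcal A_j^m$.

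*The new offset.* After attention, the tokens with index above $j+2$ have states $a'+bx$, where $a'$ is $a$ plus the head outputs. Since $h\le2$, there are two possibilities.

- The two heads select $\{j+1\}$ and $\{j+2\}$. Then $a'$ is linear in $a,t_{j+1},t_{j+2}$, so $a'\in\mathcal A_{j+2,i}^m$ by (b).
- For some $p\in\{j+1,j+2\}$, no head selects exactly $\{p\}$. Then $a'\in\mathcal A_{j+2,p}^m$ by (a).

*The feed-forward layer.* There are $O(1)$ possible expressions for $a'$. Apply (c) to every preactivation of $a'+bx$, for each of them. With probability $1-O(1/K)$, the activation pattern is constant on $I_{j+2}$. The output is then $a''+b''x$. For a given pattern, $b''$ is constant and $a''$ is an affine image of $a'$, so $a''$ lies in the same space as $a'$.

By Lemma 4, tokens $1,\dots,j+2$ have the same outputs in both sequences. Once their maximizers and activation patterns are prescribed, these outputs lie in $\mathcal A_{j+2}^m$. There are $O(1)$ prescriptions in total, and listing the resulting tuples completes the induction.

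For the last block, $j+2=2L=J$. By Lemma 4, the first token again has the same final state in both sequences. ∎
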